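# Three apices: the weighted $k$-vertex cut problem on minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-vertex cut problem ($k$-VCP), vertices have non-negative costs, and one must delete a cheapest vertex set that leaves at least $k$ connected components. We determine its complexity for fixed $k$ on every minor-closed graph class. Call a graph $j$-apex if deleting at most $j$ vertices makes it planar. If the class omits some 3-apex graph, the problem is solvable in time $n^{O(k)}$. Otherwise it is NP-hard for every fixed $k\ge3$. If the class omits some 2-apex graph, the problem is moreover fixed-parameter tractable in $k$ alone, with running time $2^{O(k\log^2k)}n^{O(1)}$ on planar graphs. Both algorithms start from the linear relaxation of the natural integer programming formulation. On minor-free graphs, after a constant number of vertices are guessed, its cutting planes supply a rooted spanning forest in which an optimal cut has only $O(k)$ children.

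**Key words:** graph partitioning; critical vertex detection; graph minors; linear relaxations; parameterized complexity

## 1. Introduction

A basic measure of the vulnerability of a network is the cost of breaking it into many parts by removing vertices. Road and supply networks are often planar or close to planar. It is therefore natural to ask how far from planarity this cost can still be computed exactly.

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $\operatorname{cc}(G)$ denote its number of connected components.

**Definition 1 ($k$-vertex cut problem).** Given $G$, rational costs $c_v\ge0$ and an integer $2\le k\le n$, find a set $X\subseteq V$ of minimum cost $c(X)$ with $\operatorname{cc}(G-X)\ge k$, or report that none exists. Any set with $\operatorname{cc}(G-X)\ge k$ is a *$k$-vertex cut*.

Equivalently, the vertices outside $X$ can be labeled with $1,\dots,k$ so that all labels occur and adjacent vertices get the same label.

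Ciccarelli et al. (2026) give a branch-and-price algorithm for the $k$-VCP and compare the linear programming (LP) relaxations of its formulations. We show that one of these relaxations leads to exact algorithms with worst-case guarantees, and we identify the minor-closed classes on which the problem is polynomial for fixed $k$.

A graph is *$j$-apex* if it can be made planar by deleting at most $j$ vertices. All our algorithms are deterministic. Hidden constants depend only on the graph class, and running times omit a factor polynomial in the encoding length of the costs.

**Theorem 1.** *Let $\mathcal C$ be a minor-closed class of graphs.*

*(a) If some 3-apex graph is not in $\mathcal C$, the $k$-VCP on $\mathcal C$ can be solved in time $n^{O(k)}$.*

*(b) Otherwise it is NP-hard on $\mathcal C$ for every fixed $k\ge3$, even with costs in $\{1,n\}$.*

**Theorem 2.** *If a minor-closed class omits some 2-apex graph, the $k$-VCP on this class can be solved in time $2^{O(k^3\log^4k)}n^{O(1)}$. If it omits some 1-apex graph, the time is $2^{O(k\log^2k)}n^{O(1)}$.*

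The last bound covers planar graphs and graphs of bounded genus. Neither theorem restricts the number of deleted vertices.

### 1.1. Results from the literature

On general graphs, the $k$-VCP is NP-hard for every fixed $k\ge3$ (Cornaz et al. 2019) and W[1]-hard in the size of the cut (Marx 2006). For unit costs, Berger et al. (2014) treat graphs of bounded treewidth and give a fixed-parameter algorithm for planar graphs whose parameter is the size of the cut. With general costs, an optimal cut can contain a constant fraction of the vertices even when $k$ is constant.

One can also guess a vertex in each component and solve a multiway cut problem. This needs about $n^k$ guesses, and weighted planar multiway cut is itself W[1]-hard in the number of terminals (Marx 2012). To our knowledge, no fixed-parameter algorithm in $k$ was known for the weighted $k$-VCP, even on planar graphs.

The edge-deletion problem is polynomial for fixed $k$ on all graphs (Goldschmidt and Hochbaum 1994), so it has no counterpart of Theorem 1. Kawarabayashi and Thorup (2011) show that it is fixed-parameter tractable on simple unweighted planar graphs, by contracting to bounded treewidth.

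Several earlier ideas enter our proofs.

- Trees that cross an optimal edge cut only a few times are used by Thorup (2008), and are obtained from an LP by Chekuri et al. (2020). The closest result for vertices is the packing of connected dominating sets in minor-free graphs by Ene et al. (2013), which corresponds to $k=2$.
- Moving the weights of a stable set problem to the edges and then optimizing over dual curves is due to Conforti et al. (2020). Fiorini et al. (2021) extend it to vortices. Both papers assume a bounded number of disjoint odd cycles, which fails in our instances. Computing cuts through homology appears in Chambers et al. (2009).
- Section 4 uses the layering of Baker (1994), grid arguments in the style of Eppstein (2000), and reweighting as in Brönnimann and Goodrich (1995).

### 1.2. Paper outline and contributions

Section 2 derives a spanning forest in which all but $O(k)$ vertices of an optimal cut are leaves. This holds for every excluded minor. Section 3 uses the forest to reduce the $k$-VCP to vertex cover, solves the resulting instances, and proves Theorem 1. Section 4 proves Theorem 2 by constructing polynomially many graphs of small treewidth, one of which retains an optimal cut. Section 5 concludes, and Appendix A contains a deferred proof.

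## 2. Spanning forests from the natural formulation

Let $G$ exclude a fixed graph $H$ as a minor, and put $h=|V(H)|$. We may assume that all costs are positive: scale them to integers and replace $c_v$ by $(n+1)c_v+1$.

The natural formulation of Furini et al. (2020) has a binary variable $x_v$ for each vertex and the constraint
$$\sum_{v}(\deg_F(v)-1)\,x_v\ \ge\ k-\operatorname{cc}(F)$$
for each spanning forest $F$. We raise the right-hand side to a constant multiple of $k$ and look at the constraints that an optimal cut then violates.

**Theorem 3.** *There are a constant $z$, a bound $b=O(k)$ with $b\ge k$, and a polynomial-time algorithm that lists pairs $(Z,F)$ with the following properties. In each pair, $|Z|=z$ and $F$ is a rooted spanning forest of $G-Z$ with fewer than $k$ trees. For every optimal $k$-vertex cut $X$ with $|X|>z$, there is a pair in which $Z\subseteq X$ and the vertices of $X\setminus Z$ have at most $b$ children in total.*

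We say that such a pair *fits* $X$. Cuts with at most $z$ vertices can be enumerated, so we disregard them from now on.

### 2.1. Cheap sets leave few components

Fix an integer $\gamma\ge2$ such that every $H$-minor-free graph $J$ has the following two properties.

- It is $(\gamma-1)$-degenerate (Mader 1967). Hence it has at most $\gamma|V(J)|$ edges, an orientation with out-degrees at most $\gamma$, and a proper $\gamma$-coloring.
- For every $A\subseteq V(J)$, the vertices outside $A$ have at most $\gamma|A|$ distinct non-empty neighborhoods in $A$ (Gajarský et al. 2017).

Choosing one vertex for each of these neighborhoods and counting edges shows that their sizes sum to at most $2\gamma^2|A|$.

**Lemma 1.** *Let $Y$ be a set of vertices, each of cost at most $\mu$, and let $m=\operatorname{cc}(G-Y)\ge\ell\ge1$. Then some $Y'\subseteq Y$ satisfies $\operatorname{cc}(G-Y')\ge\ell$ and*
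$$c(Y')\le\gamma\mu+2\gamma^2\ell\,c(Y)/m .$$

*Proof.* Contract each component of $G-Y$ to a vertex. Order $Y$ as $y_1,y_2,\dots$ by non-increasing cost, and write each component as the word that lists its neighbors in this order. Let $C_1,\dots,C_m$ be the components in lexicographic order, with indices modulo $m$.

Give each distinct non-empty prefix of these words the cost of its last letter. A prefix ending in $\{y_1,\dots,y_i\}$ is an initial segment of a neighborhood in this set, so there are at most $2\gamma^2i$ such prefixes. Since the costs are non-increasing, all prefixes together cost at most $2\gamma^2c(Y)$.

The words with a given prefix are consecutive. Thus, if $y\in N(C_i)\setminus N(C_{i-1})$, the prefix of $C_i$ ending in $y$ first appears at $C_i$. It follows that
$$\sum_i c\bigl(N(C_i)\setminus N(C_{i-1})\bigr)\le2\gamma^2c(Y).$$
Counting each edge between $Y$ and the contracted components at its tail, in an orientation with out-degrees at most $\gamma$, gives
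$$\sum_i c(N(C_i))\le\gamma\,c(Y)+\gamma m\mu .$$
The average cost of $N(C_i)\cup\dots\cup N(C_{i+\ell-1})$ is therefore at most $\gamma\mu+(\gamma+2\gamma^2(\ell-1))c(Y)/m$. Let $Y'$ be the cheapest of these sets. ∎

We absorb the term $\gamma\mu$ by guessing a few vertices. Put $z=h+2\gamma$ and $\ell=2^z(k+h)$. Let $X$ be an optimal cut with $|X|>z$, and let $Z$ consist of its $z$ most expensive vertices. Define
$$G'=G-Z,\qquad \mu=\min_{v\in Z}c_v,\qquad W=\{v\notin Z: c_v\le\mu\}.$$
Let $\lambda$ be the cost of $X$ without its $h$ most expensive vertices. Then $X\setminus Z\subseteq W$ and
$$\lambda\ge2\gamma\mu+c(X\setminus Z).\tag{1}$$

**Lemma 2.** *Every $Y\subseteq W$ satisfies $\operatorname{cc}(G'-Y)\le\ell+4\gamma^2\ell\,c(Y)/\lambda$.*

*Proof.* Suppose that $m=\operatorname{cc}(G'-Y)\ge\ell$, and apply Lemma 1 in $G'$ to obtain $Y'$. At least $k+h$ components of $G'-Y'$ have the same neighborhood $Z'$ in $Z$. We have $|Z'|<h$, since otherwise $G$ has a $K_{h,h}$ minor and hence an $H$ minor.

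The set $Z'\cup Y'$ is a $k$-vertex cut, so $c(Y')\ge c(X)-c(Z')\ge\lambda$. By Lemma 1 and (1), $\lambda\le\lambda/2+2\gamma^2\ell\,c(Y)/m$, which proves the claim. ∎

### 2.2. Fractional solutions

A spanning forest is *maximal* if it has one tree in each component. Put $\beta=\gamma\ell(1+4\gamma^2)$, so that $\beta=O(k)$.

**Lemma 3.** *Let $x\in[0,1]^{V(G')}$ vanish outside $W$ and satisfy $c^\top x\le\lambda$. Then some maximal spanning forest $F$ of $G'$ satisfies $\sum_v(\deg_F(v)-1)x_v\le\beta$.*

*Proof.* Give each edge $uv$ the weight $x_u+x_v$, and let $F$ be a maximal spanning forest of minimum weight. Let $G_\tau$ be the spanning subgraph of $G'$ formed by the edges of weight at most $\tau$. At most $\operatorname{cc}(G_\tau)$ edges of $F$ have weight above $\tau$, so
$$\sum_v\deg_F(v)x_v\le\int_0^2\operatorname{cc}(G_\tau)\,d\tau .$$

Put $Y_\sigma=\{v:x_v>\sigma\}$ and $m_v=\min_{u\in N[v]}x_u$, with neighborhoods taken in $G'$. At most $\operatorname{cc}(G'-Y_{\tau/2})$ components of $G_\tau$ contain a vertex outside $Y_{\tau/2}$. Every other component is a single vertex $v$ with $x_v+m_v>\tau$. Writing $I_\sigma=\{v:m_v>\sigma\}$, we obtain
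$$\sum_v(\deg_F(v)-1)x_v\le\int_0^1\bigl(2\operatorname{cc}(G'-Y_\sigma)+|I_\sigma|\bigr)\,d\sigma .$$

Choose a stable set $I\subseteq I_\sigma$ with $|I|\ge|I_\sigma|/\gamma$. Deleting $Y_\sigma\setminus I$ from $G'$ leaves $\operatorname{cc}(G'-Y_\sigma)+|I|$ components. By Lemma 2, the integrand is at most $\gamma\ell(1+4\gamma^2c(Y_\sigma)/\lambda)$. Finally, $\int_0^1c(Y_\sigma)\,d\sigma=c^\top x\le\lambda$. ∎

### 2.3. Proof of Theorem 3

For each set $Z$ of size $z$ with $\operatorname{cc}(G-Z)<k$, define $W$ as above. Minimize $c^\top x$ over $x\in[0,1]^W$ subject to
$$\sum_{v\in W}(\deg_F(v)-1)x_v\ge\beta+1\qquad\text{for all maximal spanning forests $F$ of $G-Z$.}$$
Separation is a minimum spanning forest problem. The ellipsoid method therefore finds polynomially many of these constraints that define an LP with the same value, where infeasibility counts as $+\infty$ (Grötschel et al. 1988). We list their forests, rooted arbitrarily.

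Let $Z$ consist of the $z$ most expensive vertices of $X$. Since $Z\subsetneq X$ and costs are positive, $\operatorname{cc}(G-Z)<k$. By Lemma 3 and (1), the LP value exceeds $c(X\setminus Z)$. Thus the incidence vector of $X\setminus Z$ violates the constraint of a listed forest $F$:
$$\sum_{v\in X\setminus Z}(\deg_F(v)-1)\le\beta .$$
A vertex $v$ has $\deg_F(v)-1$ children, or one more if it is a root. So we can take $b=\beta+k$. ∎

## 3. The dichotomy for fixed $k$

A *hub graph* $K^+$ is obtained from a graph $K$ by adding vertices called *hubs* and joining each vertex of $K$ to exactly one hub, so that adjacent vertices of $K$ get different hubs. The main work in this section is the following result.

**Proposition 1.** *Let $H$ be a fixed 3-apex graph. Given an $H$-minor-free hub graph $K^+$ with $n$ vertices and $q$ hubs, a minimum-cost vertex cover of $K$ can be found in time $n^{O(q+1)}$.*

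### 3.1. Proof of Theorem 1

For (a), we enumerate the pairs of Theorem 3. Suppose that $(Z,F)$ fits an optimal cut $X$. Guess the set $X_0$ of vertices of $X\setminus Z$ that are roots, have a child, or have their parent in $X$. It has at most $2b+k$ elements.

Call a vertex *free* if it has no children and has a parent outside $X_0$. All remaining vertices of $X$ are free. Let $D$ be the set of non-free vertices outside $Z\cup X_0$. Every component of $F[D]$ starts at a root or at a child of $X_0$, so there are at most $b+k$ of them. Every free vertex has its parent in $D$, so every component of $G-X$ meets $D$.

Guess the labels of the components of $F[D]$. All $k$ labels must occur, and no edge of $G[D]$ may join different labels. Give each free vertex the label of its parent. A free vertex with a differently labeled neighbor in $D$ must be deleted.

Let $K$ consist of the other free vertices and the edges between them that join different labels. Every vertex cover of $K$ completes a $k$-vertex cut, and for the correct guesses $X\cap V(K)$ is a vertex cover. Contracting the components of $F[D]$ to hubs gives a hub graph $K^+$ that is a minor of $G$. There are $n^{O(k)}$ guesses, so Proposition 1 proves (a).

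For (b), we use the usual encoding of vertex cover as a node multiway cut (Garg et al. 2004). Vertex cover is NP-hard on planar graphs (Garey et al. 1976). Subdividing every edge twice raises the optimum by the number of edges and gives a planar graph $K$ with an explicit proper 3-coloring.

Add one hub for each color and $k-3$ isolated vertices. The result is 3-apex. Give the added vertices cost $n$ and the vertices of $K$ cost 1. A set of cost below $n$ lies in $V(K)$, and every surviving vertex of $K$ is adjacent to its hub. Such a set leaves $k$ components exactly when it is a vertex cover of $K$. ∎

### 3.2. Networks on surfaces

A function on $\{0,1\}^S$ is *cut-like* if it is finite, non-negative, submodular, and zero at both constant vectors. Sums and partial minimizations of cut-like functions are cut-like.

A *network* is a multigraph embedded in a closed surface. Each edge carries a bit, and each node has a cost that depends on the bits at its edge ends. We allow two kinds of nodes.

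- A *plain node* either has degree at most three and a cut-like cost, or is an *equality node*. An equality node costs $0$ if its bits agree and $\infty$ otherwise.
- A *chain node of width $w$* has a layer of at most $w$ states for each edge end, in rotation order. Each state is marked with a bit. Transitions between cyclically consecutive layers have costs in $\mathbb Q\cup\{\infty\}$. The cost of the node is that of a cheapest cyclic sequence of states marked with the given bits.

**Lemma 4.** *Consider a network of size $m\ge2$ in a surface of Euler genus $g$, with at most $p$ chain nodes, each of width at most $w$. A cheapest assignment of bits can be found in time $(wm)^{O(g+p+1)}$.*

*Proof.* We treat components separately and re-embed each one cellularly using its rotation system. This does not increase the genus. Components without edges or without chain nodes are trivial.

Let $M$ be the medial graph. Its vertices are the edges of the network, and they carry the bits. It has a face for each node, which inherits the cost of that node, and a face of cost zero for each face of the network. Every edge of $M$ separates a face of the first kind from a face of the second. Call the faces of chain nodes *special*.

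*Plans.* A *crossing* is an oriented edge of $M$, read as a step from value 0 to value 1. A *chord* of a non-special face is given by a non-constant pattern on its corners whose ones are consecutive. It joins the two crossings that point into this run of ones, and its cost is the cost of the pattern.

A *strand* is a sequence of chords in which consecutive chords share a crossing and lie on opposite sides of it. It is either closed, or open with both end crossings on special faces. For a family of strands, let $\omega(e)$ count the occurrences of the oriented edge $e$ as a crossing, minus those of its reverse.

Choose a spanning tree of $M$ and a dual spanning tree among the remaining edges. At most $g$ edges are left over, and their fundamental cycles are the *test cycles*. Choose a base corner on each special face, and *test paths* from the first base corner to the others. The *signature* of a family of strands is the vector of sums of $\omega$ along these cycles and paths.

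A *plan* consists of a cyclic state sequence on each special face and a family of strands, subject to two conditions.

1. The ends of the open strands are exactly the changes of bit in the state sequences, each used once.
2. The signature is zero on each test cycle. On each test path, it is the final base bit minus the initial one.

The cost of a plan is the sum of its transition and chord costs.

*Assignments give plans.* Given an assignment of finite cost, take an optimal state sequence on each special face. In every other face with a non-constant pattern, take one chord for each maximal run of ones. Such a face has cost zero or has at most three corners, so the cost is preserved. The strands of this plan are disjoint simple curves, and each edge is crossed at most once.

*Plans give assignments.* In a plan of finite cost, $\omega$ sums to zero around every face and every test cycle. Define an integer potential $\pi$ by summing $\omega$ along the spanning tree. Its differences agree with $\omega$ on the tree and on the left-over edges. Removing leaves of the dual tree one at a time shows that they agree on all edges. By condition 2, we can shift $\pi$ so that it equals the chosen bits on all special faces.

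Assign bit 1 exactly where $\pi\ge1$. On a non-special face, $\pi$ is a constant plus the sum of the chord patterns $\chi_i$ in that face. An equality face has no chords, so its bits agree.

For a face with cut-like cost $f$, let $\hat f$ be the Lovász extension. It is subadditive (Lovász 1983) and unchanged by adding constants, and $\hat f(\pi)=\sum_{t\in\mathbb Z}f([\pi\ge t])$. Hence
$$f([\pi\ge1])\le\hat f(\pi)\le\sum_i f(\chi_i).$$
The assignment therefore costs no more than the plan.

*Finding a cheapest plan.* It suffices to optimize over a set of plans that contains the plan of an optimal assignment. In that plan, every partial signature has entries of absolute value at most $|E(M)|$, so we store only such signatures. Shortest-path computations on triples (crossing, side, signature) give the cheapest strand with prescribed ends and signature. They also give the cheapest family of closed strands with a prescribed total signature.

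Remove a small disc from each special face, and extend the open strands of the optimal plan to these holes. Add further disjoint arcs between the holes until all regions are discs. Glue these discs back together along a spanning tree of their adjacency graph. The arcs that remain unglued cut the surface into a single disc, so by Euler's formula there are at most $g+p-1$ of them. Replace them by parallel copies that avoid the open strands.

The boundary of the resulting disc traverses $O(g+p)$ intervals of the special faces, in some order and with some directions. In this order, the open strands form a non-crossing matching of the bit changes.

Split the intervals at the base corners as well. Guess the intervals, their order and directions, and the states at their ends. Concatenating them gives a layered digraph. For two states and a signature, compute the cheapest path between the states together with a non-crossing perfect matching of its bit changes by strands of that total signature.

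This is an interval dynamic program. Either the first transition changes no bit, or it is matched with a later transition and leaves two shorter paths. Finally, we add closed strands to satisfy condition 2. The number of guesses and table entries is $(wm)^{O(g+p+1)}$. ∎

### 3.3. Almost-embedded graphs

A graph is *$\alpha$-almost-embedded* if it is a union $G_0\cup G_1\cup\dots\cup G_r$ with $r\le\alpha$, as follows.

- $G_0$ is embedded in a surface of Euler genus at most $\alpha$, and each of its triangles bounds a face that is a disc.
- The *vortices* $G_1,\dots,G_r$ are pairwise disjoint and are attached along disjoint closed discs. The disc of a vortex meets $G_0$ exactly in the vertices $v_1,\dots,v_m$ that the vortex shares with $G_0$, and these occur in this order on its boundary.
- Each vortex has a path decomposition $B_1,\dots,B_m$ with $v_i\in B_i$ and $|B_i|\le\alpha$.

We use the refinement of the Robertson–Seymour structure theorem by Dvořák and Thomas (2014), in the following special case.

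**Structure theorem.** *For every 3-apex graph $H$ there is a constant $\alpha$ with the following property. Given an $H$-minor-free graph, one can compute in polynomial time a tree decomposition and, for each node $t$, a graph $G_t$ on its bag and a set $A_t$ of at most $\alpha$ apices, such that:*

- *$G_t$ contains the subgraph induced by the bag, and the intersections with adjacent bags are cliques of $G_t$;*
- *$G_t-A_t$ is $\alpha$-almost-embedded, with the embedding given;*
- *apart from at most two* major *apices, the vertices of $A_t$ have neighbors only in $A_t$ and in the vortices.*

**Lemma 5.** *Fix $\alpha$. Let $G^*$ be an $\alpha$-almost-embedded graph with $n$ vertices, and let $P\subseteq V(G^*)$. Let $U$ be the set of vertices within distance two of $P$ or of a vortex. Consider a sum of terms, each a function of the bits on a clique of $G^*$, called its scope. If every term whose scope is not contained in $U$ is cut-like, the sum can be minimized in time $n^{O(|P|+1)}$.*

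*Proof.* Since triangles bound faces, $G_0$ contains $K_4$ only if $G_0=K_4$. In that case we add its vertices to $P$. Merge terms with equal scopes. Call a term *inner* if its scope lies in $U$, and *outer* otherwise. The scope of an outer term avoids the vortices, so it is a vertex, an edge or a facial triangle of $G_0$.

Regard each vertex of $P$ outside the vortices as a one-vertex vortex. Choose a spanning forest of $G_0[U\cap V(G_0)]$ of depth at most two, rooted at the boundary vertices of the vortices. Orient $G^*$ acyclically with bounded out-degrees.

We build a network as follows.

- Each vertex outside $U$ becomes an equality node.
- Each outer term becomes a node, drawn at its scope and joined to the vertices of that scope. These edges carry the bits of those vertices.
- Each non-forest edge of $G_0$ within $U$ is kept and carries the bit of its head.
- Each vortex disc is contracted, together with the trees rooted on it, to a single node.

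It remains to express the inner terms through chain costs at the contracted nodes. Give each $v\in U$ a *record* consisting of its own bit and a copy of the bit of each out-neighbor in $U$. An inner term can be evaluated from the record of the source of its clique. The copy of $u$ in the record of $v$ is checked against the record of $u$ if $uv$ is a forest or vortex edge. Otherwise it is checked against the bit carried by $uv$.

Walk around a contracted node, visiting the tree of $v_1$, then the tree of $v_2$, and so on. Create a layer at each visit to a vertex $v$ and at each edge end there. If $v$ is in the tree of $v_i$, a state specifies the records of $B_i$ and of the tree path from $v_i$ to $v$.

Each record is present in an interval of layers, so transition costs can force it to stay constant. Each check and each inner term can be charged to one layer. Layers without an edge end are then eliminated by minimizing over their states. This gives at most $\alpha+|P|$ chain nodes of bounded width, and Lemma 4 applies. ∎

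### 3.4. Proof of Proposition 1

By the theorem of Nemhauser and Trotter (1975), the problem reduces to an induced subgraph of $K$ on which the all-$\frac12$ vector is optimal for the vertex cover LP. Assume that $K$ is this subgraph. Complementary slackness gives numbers $y_e\ge0$ with $\sum_{e\ni v}y_e=c_v$ for all $v$. Thus
$$\sum_vc_vx_v=\sum_ey_e+\sum_{uv\in E(K)}y_{uv}(x_u+x_v-1).$$
It suffices to minimize $\sum_ef_e$, where
$$f_e(0,1)=f_e(1,0)=0,\qquad f_e(1,1)=y_e,\qquad f_e(0,0)=1+c(V(K)).$$
Complementing either argument makes $f_e$ cut-like.

Apply the structure theorem to $K^+$ and root the decomposition. Give the hubs variables on which no cost depends. Let $S_t$ be the intersection of the bag of $t$ with its parent bag; its size is bounded. Call a vertex *below $t$* if it occurs in the subtree at $t$ and is not in $S_t$.

For each assignment to $S_t$, we compute the minimum of $\sum f_e$ over the edges with an end below $t$. Working upwards, this amounts to minimizing a sum of edge terms and tables of children. All their scopes are cliques of $G_t$. We enumerate the bits of $A_t$ and enforce the assignment to $S_t$ by unary penalties.

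Let $P$ consist of the following vertices of $G_t-A_t$: the hubs, the vertices of $S_t$, and the vertices of $S_{t'}$ for every child $t'$ with a hub below it. Then $|P|=O(q+1)$. Call a vertex *near* if it is within distance one of $P$ or of a vortex in $G_t-A_t$.

Every vertex $v$ of $K$ in $G_t-A_t$ whose hub is not a major apex is near. Indeed, if its hub is in $G_t-A_t$, the hub is in $P$. If its hub is a non-major apex, $v$ is in a vortex. If its hub is outside the bag, $v$ lies in the intersection with the next bag towards the hub, and so $v\in P$.

A term whose scope lies in $A_t$ is now constant. If the scope contains a near vertex, its part outside $A_t$ lies in the set $U$ of Lemma 5. Call all other terms *far*.

The scope of a far term contains a vertex outside $A_t$ and outside the vortices. It therefore contains no non-major apex, and any hub in it is a major apex. If the term is the table of a child $t'$, no hub lies below $t'$, so the hubs of all vertices below $t'$ are in the scope. Consequently, every vertex of $K-A_t$ involved in a far term, in its scope or below it, has a major apex as its hub.

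There are two cases.

1. *There are two major apices and both are hubs.* Every edge involved in a far term joins the classes of these two hubs. Complement the bits in one class. All far terms become cut-like, and Lemma 5 applies.
2. *At most one major apex is a hub.* Every edge involved in a far term has an end in $A_t$. Each far term is then a constant plus a sum of unary functions. We optimize the bits outside $U$ individually and apply Lemma 5 to the remaining terms.

Each table entry takes time $n^{O(q+1)}$, and the table of the root gives the optimum. ∎

## 4. A fixed-parameter algorithm

Let $j\in\{1,2\}$, and let $G$ exclude a $j$-apex graph $H$. Every planar graph is a minor of a grid, so we may take $H$ to be a grid with $j$ universal vertices added. Its minimum degree is at least three, so subdividing edges preserves $H$-minor-freeness.

Fix a pair $(Z,F)$ from Theorem 3. The *leaves* are the childless vertices of $F$ other than roots. Subdivide the edge from each leaf to its parent by a *dummy* vertex, and call the resulting graph $\hat G$. All its vertices other than leaves are *core* vertices.

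A *labeling* assigns values in $\{0,\dots,k\}$ to $V(\hat G)$ so that dummies are non-zero, no edge joins distinct non-zero values, and each of $1,\dots,k$ occurs on a non-dummy vertex. The vertices labeled 0, together with $Z$, form a $k$-vertex cut.

Let $R$ be a set of non-root core vertices. An *$R$-block* is a component of the spanning subgraph formed by the edges from $R$ to their parents. Let $\hat G_R$ be obtained from $\hat G$ by deleting every edge between two leaves whose parents lie in the same $R$-block. The *reduced graph* of $R$ is obtained from $\hat G_R$ by contracting all $R$-blocks.

Suppose that labels are constant on blocks. The two ends of a deleted edge are adjacent to dummies with the same non-zero label, so the constraint of that edge is implied by the others. Such labelings can therefore be optimized on the reduced graph.

**Proposition 2.** *For every integer $y\ge k$ there is $s=O((y\log y)^{2j-1})$ with the following property. In time $2^{O(s)}n^{O(1)}$, one can list $(yn)^{O(1)}$ sets $R$ whose reduced graphs have treewidth less than $6s$, so that every set of at most $y$ vertices is disjoint from one of them.*

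*Proof of Theorem 2.* Suppose that $(Z,F)$ fits an optimal cut $X$. Label $X\setminus Z$ with 0, and label the components of $G-X$ using all of $1,\dots,k$. A dummy takes the label of its parent if that is non-zero. Otherwise it takes any non-zero label compatible with its leaf.

A core vertex that differs from its parent either lies in $X$ and has a child, or is a child of a vertex of $X$. There are at most $2b$ such vertices. Apply Proposition 2 with $y=2b$. For one listed set $R$, the labeling is constant on the $R$-blocks.

On each reduced graph, run the standard dynamic program that stores the labels of a bag and the set of labels already used on non-dummy vertices. This takes time $(k+1)^{O(s)}4^kn^{O(1)}$, which gives both bounds. ∎

It remains to prove Proposition 2.

### 4.1. A treewidth bound

We use two theorems of Demaine and Hajiaghayi (2004, 2008). If a graph excludes a fixed 1-apex minor, any $t$ consecutive breadth-first layers induce a subgraph of treewidth $O(t)$. If a graph excludes any fixed minor, its treewidth is at most a constant times the side length of its largest square grid minor.

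**Lemma 6.** *There is a constant $C$ with the following property. In a grid minor model of an $H$-minor-free graph, call a branch set* deep *if its grid point is at distance at least $C$ from the boundary. Then the graph does not contain $j$ vertex-disjoint rooted trees of depth at most two that each meet at least $C$ deep branch sets.*

The proof is deferred to Appendix A.

A *shallow forest* is a rooted spanning forest whose non-root vertices are of two kinds: *clusters*, whose parents are roots, and *leaves*, which have no children.

**Lemma 7.** *Let $Q$ be $H$-minor-free, with a shallow forest that has $r$ roots and non-negative weights on its clusters. For every integer $L\ge1$, one can select in polynomial time clusters carrying at most a $1/L$ fraction of the weight, with the following property. Contract each selected cluster into its parent, and then delete all edges between leaves with a common parent. The resulting graph $J$ satisfies*
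$$\operatorname{tw}(J)+1\le\eta L^{j-1}\sqrt r,$$
*where $\eta$ depends only on $H$.*

*Proof.* If $j=1$, select nothing. In a $g\times g$ grid model with $g>2C$, each tree meets fewer than $C$ deep branch sets. Hence $(g-2C)^2\le Cr$, as required.

Let $j=2$. A *branch* at a root $a$ is a child of $a$ together with its own children. Let $K_a$ be the graph whose vertices are the branches at $a$, two of them being adjacent if an edge of $Q$ joins them. Adding a universal vertex to $K_a$ gives a minor of $Q$. Thus $K_a$ excludes a fixed 1-apex minor.

Take breadth-first layers in each component of $K_a$. For $0\le i<L$, let class $i$ consist of the layers congruent to $3i$, $3i+1$ or $3i+2$ modulo $3L$. Select the clusters in the lightest class, and call its layers congruent to $3i+1$ the *middle layers*. Without the middle layers, $K_a$ has a tree decomposition with bags of size at most $\delta L$, for a constant integer $\delta$.

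Put $m=C\delta L+4C+2$, and consider a $g\times g$ grid model in $J$. By Lemma 6, all trees but one meet fewer than $C$ deep branch sets. Let $a$ be the root of the remaining tree. At most $Cr$ deep branch sets contain $a$ or a vertex of another tree.

Suppose that $g>2C$ and $\lfloor(g-2C)/m\rfloor^2>Cr$. Then some $m\times m$ subgrid avoids all these branch sets. Its model $\Gamma$ is also a subgraph of $Q$, and it lies in the branches at $a$. From now on, deep refers to this smaller grid.

Let $B$ be a branch at $a$. The edges of $\Gamma$ inside $B$ form a star, because edges between sibling leaves were deleted. Take a matching of $C+1$ grid edges between deep points. At most one of them is realized inside $B$, so the tree of $a$ in $Q$ with $B$ removed meets at least $C$ deep branch sets. By Lemma 6, $B$ meets fewer than $C$.

No edge of $\Gamma$ has both ends in branches of the selected class, since both ends would be leaves of $a$ in $J$. Hence $\Gamma$ avoids the middle layers. It therefore has a tree decomposition in which each bag is covered by $\delta L$ branches.

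Consider the unions of one row and one column of the deep subgrid. They are connected and pairwise intersecting, so some bag meets them all. This bag meets every row or every column, and thus at least $m-2C>C\delta L$ deep branch sets. This is a contradiction, and so $g=O(L\sqrt r)$. ∎

### 4.2. Splitting a piece

Fix an integer $L\ge k$ and put $s=\lceil28\eta^2L^{2j-1}\rceil$. We build $R$ together with a set $D$ of processed vertices, starting with both empty. The *pieces* are the components of $\hat G_R-D$. We maintain two invariants:

- $D$ contains the vertices of $R$ and their parents;
- the neighborhood $N(U)$ of each piece $U$ in $\hat G_R$ meets at most $4s$ blocks.

**Lemma 8.** *Given a piece $U$ and positive vertex weights $w$, one can find sets $R'\subseteq S\subseteq U$ in time $2^{O(s)}n^{O(1)}$ with the following properties, where blocks refer to $R\cup R'$.*

1. *$R'$ consists of non-root core vertices with parents in $S\cup N(U)$, and $w(R')\le2w(U)/L$.*
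2. *$S\cup N(U)$ meets at most $6s$ blocks.*
3. *Each component of $\hat G_{R\cup R'}[U\setminus S]$ has at most $|U|/2$ vertices, and its neighborhood in $\hat G_{R\cup R'}$ meets at most $4s$ blocks.*

*Proof.* Consider the forest on the core vertices of $U$. Repeatedly mark a lowest vertex whose remaining subtree weighs more than $w(U)/(2sL)$, and discard that subtree. This marks at most $2sL$ vertices. Also mark the roots of $F$ in $U$. The components of the forest on the unmarked core vertices of $U$ are the clusters. Each weighs at most $w(U)/(2sL)$.

Take the subgraph of $\hat G_R$ induced by $U$ and the blocks meeting $N(U)$. Contract these boundary blocks and the clusters to obtain $Q$. The parent edges give a shallow forest of $Q$ whose roots are the marked vertices and the boundary blocks. It has at most $2sL+k+4s\le7sL$ roots.

Let $J$ be given by Lemma 7. The 2-approximation algorithm of Korhonen (2021) finds, in time $2^{O(s)}n$, a tree decomposition of $J$ whose bags have size at most $2\eta L^{j-1}\sqrt{7sL}\le s$.

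Choose one bag whose removal leaves components that each represent at most half of $U$. Choose another whose removal leaves components that each contain at most half of the boundary blocks. Let $S_J$ be their union, and let $S$ be the set of vertices of $U$ that it represents. Let $R'$ consist of the vertices of $S$ whose parent edges were contracted in forming $J$.

The set $R'$ lies in the selected clusters and at most $2s$ other clusters, which gives property 1. Each vertex of $S_J$ now corresponds to a single block, which gives property 2.

For property 3, take an edge of $\hat G_{R\cup R'}$ with an end in $U$ and neither end represented in $S_J$. In forming $J$, it was contracted, retained, or deleted as an edge between sibling leaves. In the last case, the common parent is not in $S_J$, since otherwise the edge would be absent from $\hat G_{R\cup R'}$.

In all three cases, both ends belong to the same component of $J-S_J$. This proves the size bound. The neighbors of a new component lie in $S_J$ or in at most $2s$ old boundary blocks, which proves the other bound. ∎

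A *round* applies Lemma 8 to all pieces, adding the sets $R'$ to $R$ and the sets $S$ to $D$. Enlarging $R$ only merges blocks and deletes edges, so the invariants are preserved. With $\hat n=|V(\hat G)|$, no piece remains after $\lfloor\log_2\hat n\rfloor+1$ rounds.

Arrange the sets $S\cup N(U)$ according to the nesting of the pieces. If $U'$ arises from $U$, then $N(U')\subseteq S\cup N(U)$. Every edge of the final graph $\hat G_R$ lies in the set of the piece in which its later end was processed. These sets therefore form a tree decomposition of $\hat G_R$. Contracting the blocks shows that the reduced graph has treewidth less than $6s$, whatever weights were used.

### 4.3. Proof of Proposition 2

Put $\theta=\lceil\log_2y\rceil$ and $L=16y\theta$, and start with unit weights. A *phase* consists of $\theta$ rounds. The vertices added to $R$ in a phase carry at most a fraction $2\theta/L=1/(8y)$ of the total weight.

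After each phase we branch in two ways. Either we *accept* the phase, or we *reject* it: we undo it and multiply the weights of the vertices it added to $R$ by 8. A branch outputs $R$ after $a=\lceil(\log_2\hat n+1)/\theta\rceil$ acceptances. It is abandoned after more than $y\ln\hat n$ rejections.

Since $y\ln\hat n\le y\theta a$, the number of branches is at most
$$\binom{y\theta a+a+1}{a}\le\bigl(e(y\theta+2)\bigr)^a=(yn)^{O(1)}.$$

Let $|Y|\le y$, and follow the branch that rejects exactly the phases that add a vertex of $Y$ to $R$. Each rejection multiplies the total weight by at most $1+1/y$. After $\rho\ge1$ rejections, some vertex of $Y$ has weight at least $8^{\rho/y}$. Hence
$$8^{\rho/y}\le\hat n\,e^{\rho/y},$$
and so $\rho\le y\ln\hat n$. This branch is never abandoned, and its output is disjoint from $Y$. ∎

## 5. Conclusions

Unless P = NP, the weighted $k$-VCP is polynomial for every fixed $k$ on a minor-closed class exactly when the class omits a 3-apex graph. The proofs explain this threshold. The natural formulation reduces the problem to vertex cover on the leaves of a forest. Two apices create a bipartite region, which can be handled by curves on a surface, whereas three apices can encode planar vertex cover.

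Our results leave open whether the problem is fixed-parameter tractable on classes that contain all 2-apex graphs but omit a 3-apex graph. Our constants are also large, and we make no claim of practical efficiency. It would be interesting to test whether the forests of Theorem 3 give useful branching candidates for the algorithm of Ciccarelli et al. (2026).

## Appendix A. Deferred proof

Grid distances are measured in the maximum norm. We first record a routing fact.

**Lemma 9.** *For every planar graph $P$ and integer $q$ there is $d$ with the following property. Assign a grid point to each vertex of $P$, and forbid at most $q$ other grid points. Suppose that each assigned point is at distance at least $d$ from the other assigned points, the forbidden points and the boundary. Then the grid has a model of $P$ that avoids the forbidden points and in which each branch set contains its assigned point.*

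*Proof.* Let $t=|V(P)|+q+2$ and $d=tM$, where $M$ is chosen below. Mark the first and last columns and all columns containing an assigned or forbidden point. Contract completely each gap of length less than $M$ between consecutive marked columns, and shorten the other gaps to length $M$. Do the same for rows.

The images of the assigned points are distinct, lie off the boundary, and differ from the images of the forbidden points. After scaling, we have a grid of mesh $1/M$ in a rectangle with integer sides at most $t$, and all these images are integer points.

There are finitely many such configurations. In each one, $P$ has a polygonal drawing inside the rectangle that places its vertices at the assigned points and avoids the forbidden ones. For all sufficiently large $M$, a thin neighborhood of the drawing contains the required model in the grid. Choose $M$ to work for all configurations, and undo the contractions. ∎

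*Proof of Lemma 6.* Let $H_0$ be obtained from $H$ by deleting its $j$ universal vertices and adding an isolated vertex. Put $t=|V(H_0)|$. If $j=1$, let $P=H_0$. If $j=2$, obtain $P$ by attaching a pendant vertex to each vertex of $H_0$. Apply Lemma 9 with $q=j(t+1)$ to obtain $d$, and take $C\ge2d$ sufficiently large.

Suppose that $j$ trees as in Lemma 6 exist, with roots $a_1,\dots,a_j$. The *position* of a vertex in the model is the grid point of its branch set.

In each tree, choose one vertex from each deep branch set that it meets. Discard those whose position is within distance $2d$ of the position of a root $a_i$. If a remaining vertex has a parent whose position is at distance less than $d$ from its own, replace it by that parent, which has depth one.

Each resulting *candidate* has a position at distance at least $d$ from the boundary. It is also at distance at least $d$ from the positions of its parent and of the roots, whenever these lie in the model. Only boundedly many vertices were discarded, and only boundedly many now share a position. Thus each tree has at least $C'$ candidates with distinct positions, where $C'\to\infty$ as $C\to\infty$.

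Draw $t$ of these candidates from each tree, independently and uniformly. The probability that one draw is at distance less than $d$ from another draw, or from the parent of another draw, is at most $2(jt)^2(2d)^2/C'$. This is less than 1 for large $C$, so we can fix a choice with no such conflict.

Assign the positions drawn from the first tree to the vertices of $H_0$. If $j=2$, assign those from the second tree to the pendant vertices. Forbid the positions of the roots and of the parents of the drawn candidates. Lemma 9 gives a model of $P$ that avoids all these vertices.

For each $i$, the root $a_i$ and the parents drawn from its tree form a connected set. These $j$ sets are disjoint from each other and from the model. After the pendant edges are contracted, each set is adjacent to every branch set of $H_0$. If $j=2$, the branch set of the extra isolated vertex supplies the edge between the two sets. Hence $H$ is a minor, a contradiction. ∎
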